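# A Sharp Recovery Threshold for Normalized Corrected GNN Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when $k$ rounds of normalized corrected graph convolution classify every node of a binary Contextual Stochastic Block Model. Chen, Li, Qin and Hou proved exact recovery for average degree at least $\log^{4+\epsilon}n$ and depth $O(\log n)$, under a graph-signal condition that grows linearly with depth. We prove exact recovery as soon as $n(\sqrt p-\sqrt q)^2\ge(2+\epsilon)\log n$, with no upper bound on the depth. Up to a constant per layer, the required feature signal-to-noise ratio is smaller by a factor $(\log n)^{k/2}$. We then locate the threshold, including its leading constant, and prove a matching converse. At the threshold, $k$ layers act as a single layer whose noise level is given by the $k$-th Catalan number. The main new estimate is an asymptotic formula for the propagated noise variance that holds at every node, at growing depth, and down to logarithmic degree.

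## 1 Introduction

A graph convolution reduces feature noise by averaging over neighbors. When it is repeated, the features collapse onto the stationary direction of the graph. This form of oversmoothing can be prevented by deleting that direction from the propagation matrix. For the symmetric normalization used in GCNs [15], the result is

$$
\widehat A=D^{-1/2}AD^{-1/2}-\frac{D^{1/2}\mathbf 1\mathbf 1^\top D^{1/2}}{\mathbf 1^\top D\mathbf 1}.
$$

We ask for which graphs, features and depths the rows of $\widehat A^kX$ are linearly separable in the Contextual Stochastic Block Model (CSBM).

Wang, Baranwal and Fountoulakis [21] gave sufficient conditions for an unnormalized version of this operator when $np\ge\log^3n$. Chen, Li, Qin and Hou [8] treated $\widehat A$ itself when $np\ge\log^{4+\epsilon}n$, and left the density $\log^3n$ open. Both arguments count walks, and both need a stronger graph for a deeper network. Neither gives a converse.

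This paper finds the threshold. Its contributions are the following.

- **Exact recovery at unrestricted depth.** Theorem 4.3 needs only logarithmic degree. Its graph condition does not depend on $k$, and for sparse graphs it is the exact-recovery threshold of the block model itself.
- **A sharp threshold and its converse.** Theorem 4.5 gives one rate function of graph signal, feature noise and depth. Recovery succeeds when it exceeds $(1+\epsilon)\log n$ and fails when it is below $(1-\epsilon)\log n$.
- **Entrywise signal and variance laws.** The rescaled signal is asymptotically the same vector at all depths. The bulk noise variance is asymptotically the same at all nodes, even when their degrees differ by constant factors.

## 2 Related Work

**Graph convolution in the CSBM.** The CSBM is due to Deshpande et al. [11]. Baranwal, Fountoulakis and Jagannath [6] bound the separability threshold for one uncorrected convolution. Vinas and Amini [19] find the order of a mean-square separation measure for $A^kX$. Baranwal [5] studies the value of depth at bounded degree, where isolated nodes leave an error floor. Information-theoretic thresholds for estimators that combine graph and features freely appear in [2, 20]. Our question concerns the fixed representation $\widehat A^kX$.

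**Entrywise spectral analysis.** For $p=a\log n/n$ and $q=b\log n/n$, recovery from the graph alone has threshold $\sqrt a-\sqrt b=\sqrt2$ [1, 18]. It is attained by an eigenvector of the adjacency matrix [3] and by one of the normalized Laplacian [10]. The latter result, of Deng, Ling and Strohmer, corresponds to the limit $k\to\infty$ of our signal estimate. Zhang and Tang [22] give row-wise bounds for the power iterations in randomized SVD. We use the leave-one-out method of [3, 17, 23], and Lemma A.4 is a variant of the row concentration inequality of [3].

**Semicircle laws.** The normalized Laplacian of a sparse random graph obeys a global semicircle law [9]. Catalan numbers are therefore expected at an average node and fixed depth. We need relative error $o(1)$ at every node and growing depth. Our proof follows the Schur-complement scheme for local laws [12, 14], with the distinction between typical and atypical vertices of Alt, Ducatez and Knowles [4]. We run this scheme on truncated power series and with random degree normalization.

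**The closest prior work.** The direct predecessors are [8] and [21]. We keep their model, their classifier, and their plan of separating a low-rank signal from powers of a residual. Our estimates for those powers are different, and no proof below relies on theirs.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for basis vectors, and $\mathbf 1_U$ for the indicator vector of $U\subseteq[n]$. The graph has adjacency matrix $A$, degrees $d_i$ and degree matrix $D$. Negative powers of a zero degree are set to zero. The Catalan numbers are $\mathrm{Cat}_k=\binom{2k}{k}/(k+1)$. Throughout,

$$
L=\log n,\qquad K=\lceil 4L/\log L\rceil .
$$

A number $\epsilon\in(0,1)$ is fixed and $n$ is sufficiently large. Positive constants $c,C$ depend only on $\epsilon$ unless stated otherwise, and may change between occurrences. All $o(1)$ terms are uniform in the model parameters, the node and the depth. *With high probability* (w.h.p.) means with probability at least $1-n^{-c}$. We often use $C^K=n^{o(1)}$ and $K=o(L)$.

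## 4 Main Results

**Definition 4.1 (Centered binary CSBM).** Split $[n]$ into classes $S,T$ of size $n/2$, and put $y=\mathbf 1_S-\mathbf 1_T$. Distinct nodes are joined independently, with probability $p$ within a class and $q<p$ across classes. Independently of the graph, $X\in\mathbb R^{n\times m}$ has independent rows with law $\mathcal N(\mu,\sigma^2\mathrm{Id})$ on $S$ and $\mathcal N(\nu,\sigma^2\mathrm{Id})$ on $T$, where $\nu=-\mu\ne0$. Set

$$
d=\frac{n(p+q)}2,\qquad \gamma=\frac{p-q}{p+q},\qquad \Gamma=\gamma^2d,\qquad \zeta=\frac{\|\mu-\nu\|}{2\sigma}.
$$

*Exact recovery holds at depth $k$* if $\operatorname{sign}(\widehat A^kX(\mu-\nu))=y$. This implies that the rows of $\widehat A^kX$ are linearly separable.

In this notation the previous guarantee reads as follows.

**Theorem 4.2 (Chen, Li, Qin and Hou [8]).** *Suppose $np\ge C\log^{4+\epsilon}n$, $1\le k\le c\log n$ and $\gamma\ge Ck\sqrt{\log n/(np)}$. The rows of $\widehat A^kX$ are linearly separable w.h.p. if*

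$$
\zeta\ge C\max\Big\{\sqrt{\log n/n},\ \big(C\sqrt{\log n/\Gamma}\big)^k\sqrt{\log n}\Big\}.
$$

Our first result weakens each of these hypotheses.

**Theorem 4.3 (Exact Recovery at Unrestricted Depth).** *Suppose*

$$
n(\sqrt p-\sqrt q)^2\ge(2+\epsilon)\log n .
$$

*With probability at least $1-n^{-c}-2e^{-cn\zeta^2}$, exact recovery holds simultaneously at all depths $k\ge1$ for which*

$$
\zeta\ge\big(C/\sqrt\Gamma\big)^k\sqrt{\log n}.
$$

**Remark 4.4.** Since $n(\sqrt p-\sqrt q)^2\ge\Gamma\ge\gamma^2np/2$, the graph condition holds whenever $\gamma\ge3\sqrt{\log n/(np)}$. Thus Theorem 4.3 contains Theorem 4.2. It also gives $\widehat A$ the per-layer gain proved in [21] for the unnormalized operator, without the density and depth restrictions of that paper.

For success probability $1-o(1)$, the floor $\zeta\ge C\sqrt{\log n/n}$ relaxes to $n\zeta^2\to\infty$. This is necessary for exact recovery as defined above. Given the graph, the score of one node is a linear functional of a Gaussian vector, and it has the correct sign with probability at most $\mathbb P(\mathcal N(0,1)\le\zeta\sqrt n)$.

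To state the sharp threshold, define

$$
\kappa=\frac{p(1-p)+q(1-q)}{p+q},\qquad \tau_k^2=\frac{\kappa^k\,\mathrm{Cat}_k}{\zeta^2\,\Gamma^{k-1}},
$$

and the nonincreasing function of $\tau\ge0$

$$
I(\tau)=-\frac n2\inf_{t\ge0}\log\Big[\big(1-p+pe^{-t+\tau^2t^2/2}\big)\big(1-q+qe^{t+\tau^2t^2/2}\big)\Big].
$$

This is the Chernoff exponent of a vote among a node's neighbors in which each label is corrupted by $\mathcal N(0,\tau^2)$ noise.

**Theorem 4.5 (Sharp Threshold).** *Suppose $d\ge(1+\epsilon)\log n$, $\Gamma\ge\epsilon\log n$ and $p\le1-\epsilon$.*

*(a) With probability at least $1-n^{-c}-2e^{-cn\zeta^2}$, exact recovery holds at every depth $k\ge1$ with*

$$
I(\tau_k)\ge(1+\epsilon)\log n.
$$

*(b) Fix $m$, and allow constants to depend on it. With probability at least $1-n^{-c}-2me^{-cn\zeta^2}$, the following holds at every depth $k\ge1$ with*

$$
I(\tau_k)\le(1-\epsilon)\log n.
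$$

*No affine hyperplane normal to $\mu-\nu$ separates the two classes of rows of $\widehat A^kX$, so exact recovery fails. If $k\le K$, no affine hyperplane in any direction separates them.*

For a strong graph, the threshold has a closed form.

**Corollary 4.6.** *Under the hypotheses of Theorem 4.5, let $m$ be fixed, $n\zeta^2\to\infty$ and $\Gamma/\log n\to\infty$. Put*

$$
\zeta_k^*=\sqrt{2\,\mathrm{Cat}_k\log n}\;(\kappa/\Gamma)^{k/2}.
$$

*With probability $1-o(1)$, exact recovery holds at every $k\ge1$ with $\zeta\ge(1+\epsilon)\zeta_k^*$, and linear separability fails at every $k\ge1$ with $\zeta\le(1-\epsilon)\zeta_k^*$.*

**Remark 4.7.** For $p=a\log n/n$ and $q=b\log n/n$, with $a>b>0$ and $\tau$ fixed,

$$
\frac{I(\tau)}{\log n}\longrightarrow\frac12\sup_{t\ge0}\Big\{a+b-e^{\tau^2t^2/2}\big(ae^{-t}+be^t\big)\Big\}.
$$

At $\tau=0$ the limit is $(\sqrt a-\sqrt b)^2/2$. For constant $\zeta$, one layer has $\tau_1\to1/\zeta$, while two layers already reach the threshold $\sqrt a-\sqrt b=\sqrt2$.

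**Proof roadmap and key technical estimates.** Write $\widehat A=\lambda uu^\top+B$, where $(\lambda,u)$ is the top eigenpair. We prove that, w.h.p.,

$$
\lambda^{-k}(\widehat A^ky)_i=\frac{(Ay)_i}{\gamma\sqrt{dd_i}}+o(1)\qquad(i\in[n],\ k\ge1),\tag{Signal}
$$

$$
\|B^ke_i\|^2=(1+o(1))\,\mathrm{Cat}_k\,(\kappa/d)^k\qquad(i\in[n],\ 1\le k\le K).\tag{Noise}
$$

Beyond depth $K$ the contribution of $B$ is negligible.

The first estimate (Lemma B.4) comes from a leave-one-out recursion for residual powers. We rescale by the true eigenvalue and expand only up to the first low-rank factor. The errors then form a geometric series, so no factor $k$ appears.

The second estimate (Lemma B.8) comes from an approximate Catalan equation for the generating function of closed walks. Working with truncated series avoids any sharp bound on the spectral edge. Convexity of the moment sequence then gives the individual coefficients.

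Together, the estimates reduce the signed score of node $i$ to $y_i(Ay)_i+\tau_k\sqrt{d_i}\,\xi_i$, with $\xi_i$ standard normal. Lemma B.9 finds the lower tail of this variable. Appendix C finishes with a union bound and a second-moment argument.

## 5 Discussion and Limitations

Theorem 4.5 separates the two sources of error. Depth does not change the graph noise to first order. It multiplies the effective feature variance $\tau_k^2$ by a factor approaching $4\kappa/\Gamma$ per layer. Symmetric normalization also removes the degree of a node from its bulk variance.

The converse concerns this representation. A classifier that also sees the original features may do better. For $m>1$ and $k>K$, the converse covers only the direction $\mu-\nu$. We do not treat the window $I(\tau_k)=(1+o(1))\log n$, nor the converse for $\Gamma=o(\log n)$. As in the binary theorem of [8], the classes are balanced and propagation is linear. We report no experiments.

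## 6 Conclusion and Future Work

Normalized corrected propagation achieves exact recovery at logarithmic degree and unrestricted depth, with threshold $I(\tau_k)=\log n$. Natural next problems are the critical window, several classes, and heterogeneous expected degrees.

## Appendix A. Mathematical Tools

We quote three standard results.

**Theorem A.1 ([16, Theorem 5.2]).** *If edges are independent with probabilities at most $p$, and $np\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt{np}$ with probability at least $1-n^{-1}$.*

**Theorem A.2 (Bernstein–Freedman [13]).** *Consider a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$. Its final value exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2bt/3))$.*

**Theorem A.3 (Weyl and Davis–Kahan; see [7]).** *Let $M$ be symmetric, $\|s\|=1$ and $\|M-\gamma ss^\top\|\le\delta\le\gamma/4$. The top eigenvalue of $M$ is within $\delta$ of $\gamma$, and all others lie in $[-\delta,\delta]$. A top unit eigenvector $u$ satisfies $\|u-s\|\le4\delta/\gamma$.*

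The next inequality trades the Euclidean norm of a vector against its largest entry.

**Lemma A.4.** *Let $h_1,\dots,h_n$ be independent and centered, with $|h_j|\le d^{-1/2}$ and $\mathbb Eh_j^2\le2/n$. For deterministic $w$ and $\theta\ge e$, with probability at least $1-2n^{-5}$,*

$$
|h^\top w|\le6\theta\sqrt{L/n}\,\|w\|+\frac{5L}{\sqrt d\log\theta}\|w\|_\infty .
$$

*Proof.* Let $w\neq0$ and $0<s\le\sqrt d\log\theta/\|w\|_\infty$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives $\log\mathbb Ee^{\pm sh^\top w}\le\theta s^2\|w\|^2/n$. Hence $|h^\top w|\le\theta s\|w\|^2/n+5L/s$ with the stated probability. Take $s$ to be the smaller of its upper limit and $\sqrt{nL}/\|w\|$. ∎

The converse uses two known variance bounds, whose short proofs we include.

**Lemma A.5.** *Let the functions $f_i$ be bounded.*

*(i) If $\xi\sim\mathcal N(0,\Sigma)$ and all $\Sigma_{ii}=1$, then $\operatorname{Var}\sum_if_i(\xi_i)\le\|\Sigma\|\sum_i\operatorname{Var}f_i(\xi_i)$.*

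*(ii) If $f_i$ depends only on row $i$ of $A$, then $\operatorname{Var}\sum_if_i\le2\sum_i\operatorname{Var}f_i$.*

*Proof.* (i) Let $a_r$ be the vector of $r$-th orthonormal Hermite coefficients of the $f_i$. The variance equals $\sum_{r\ge1}a_r^\top\Sigma^{\circ r}a_r$, where $\circ$ is the entrywise product. By the Schur product theorem, $(\|\Sigma\|\mathrm{Id}-\Sigma)\circ\Sigma^{\circ(r-1)}\succeq0$. Thus $\Sigma^{\circ r}\preceq\|\Sigma\|\mathrm{Id}$.

(ii) Expand in the orthogonal basis of products of distinct centered edge variables. Each nonconstant product occurs in at most two of the $f_i$. Apply Cauchy–Schwarz to its coefficient. ∎

## Appendix B. Additional Preliminaries and Lemmas

Throughout this appendix, $d\ge(1+\epsilon)L$ and $\Gamma\ge\epsilon L$. Put $\rho=\Gamma^{-1/2}$, so that $d^{-1/2}\le\rho\le C/\sqrt L$. Define

$$
\bar A=\frac dn(\mathbf 1\mathbf 1^\top+\gamma yy^\top),\qquad H=\frac{A-\bar A}{\sqrt d},\qquad \delta_i=\frac{d_i}d,\qquad \Delta=\operatorname{diag}(\delta_i).
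$$

The off-diagonal entries in a row of $H$ satisfy the hypotheses of Lemma A.4. Also $|H_{ii}|=p/\sqrt d\le2/\sqrt n$. We split the normalized adjacency as

$$
P:=D^{-1/2}AD^{-1/2}=E+\Xi,\qquad E=\frac{\Delta^{-1/2}H\Delta^{-1/2}}{\sqrt d},\qquad \Xi=\frac{\Delta^{-1/2}\bar A\Delta^{-1/2}}d .
$$

With $\phi=\Delta^{1/2}\mathbf 1/\|\Delta^{1/2}\mathbf 1\|$, we have $P\phi=\phi$ and $\widehat A=P-\phi\phi^\top$.

### B.1 Spectral structure

**Lemma B.1.** *The following event $\Omega$ holds w.h.p. For all $i$ and all $U,U'\in\{S,T\}$,*

$$
c\le\delta_i\le C,\qquad\|H\|\le C,\qquad\|H\mathbf 1_U\|_\infty\le C\sqrt L,\qquad|\mathbf 1_U^\top H\mathbf 1_{U'}|\le C\sqrt{nL}.
$$

*Proof.* The last three bounds follow from Theorem A.1, Lemma A.4 and Theorem A.2, respectively. The identity

$$
\Delta\mathbf 1-\mathbf 1=H\mathbf 1/\sqrt d\tag{1}
$$

then gives $\delta_i\le C$. Finally,

$$
\mathbb P(d_i\le sd)\le\exp\big(tsd-(d-1)(1-e^{-t})\big).
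$$

Choosing $t$ large and then $s$ small makes this at most $n^{-1-\epsilon/2}$. ∎

On $\Omega$, identity (1) implies

$$
\|\Delta^sb-b\|\le C\sqrt{n/d}\qquad\text{whenever }|s|\le1,\ \|b\|_\infty\le1.\tag{2}
$$

**Lemma B.2.** *On $\Omega$, the top eigenpair $(\lambda,u)$ of $\widehat A$ and the matrix $B=\widehat A-\lambda uu^\top$ satisfy*

$$
\|B\|\le C/\sqrt d,\qquad\|u-y/\sqrt n\|\le C\rho,\qquad\lambda=\gamma(1+O(1/L)).
$$

*Proof.* We have $\|E\|\le C/\sqrt d$. By (2), it follows that $\|\widehat A-\gamma yy^\top/n\|\le C/\sqrt d$. Theorem A.3 gives the first two claims and $\lambda\asymp\gamma$.

Let $\psi=\Delta^{1/2}y/\|\Delta^{1/2}y\|$. Since $\|\psi-u\|\le C\rho$ and $Bu=0$, we have $\psi^\top\widehat A\psi=\lambda(1+O(\rho^2))$. On the other hand, the last bound in Lemma B.1 gives

$$
\psi^\top\widehat A\psi=\frac{y^\top Ay}{\mathbf 1^\top A\mathbf 1}-\Big(\frac{y^\top A\mathbf 1}{\mathbf 1^\top A\mathbf 1}\Big)^2=\gamma+O\Big(\sqrt{\frac L{nd}}\Big)=\gamma\big(1+O(n^{-1/2})\big).
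$$

Comparing the two expressions proves the last claim. ∎

Since $\widehat A\phi=0$, the vectors $u$ and $\phi$ are orthogonal. The projector $Q=\mathrm{Id}-\phi\phi^\top-uu^\top$ satisfies $QP=PQ=B$. We also record that

$$
\lambda^k=(1+o(1))\gamma^k\quad(k\le K),\qquad\|\lambda^{-k}B^k\|\le(C\rho)^k\le n^{-3/2}\quad(k\ge K).\tag{3}
$$

### B.2 The propagated signal

For a node $i$, let $H^{(i)}$ be $H$ without row and column $i$. For $j\ne i$, put $\delta_j^{(i)}=\delta_j-A_{ij}/d$, and let $\Delta^{(i)}=\operatorname{diag}(\delta_j^{(i)})$. These objects are independent of row $i$ of $A$. On $\Omega$, we have $\|H^{(i)}\|\le C$ and $\delta_j^{(i)}\asymp1$.

**Lemma B.3 (Residual powers).** *W.h.p., for all $b=\Delta^s\mathbf 1_U$ with $s\in\{-\frac12,0,\frac12\}$ and $U\in\{S,T\}$,*

$$
\|E^ab\|_\infty\le C(L/d)^{a/2}(C/\log L)^{a-1}\qquad(1\le a\le K),\tag{4}
$$

$$
\|E^ab\|_\infty\le n^{o(1)}d^{-a/2}\qquad(0\le a\le K),\tag{5}
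$$

$$
\|Eb-d^{-1/2}\Delta^{-1/2}H\mathbf 1_U\|_\infty\le C\sqrt{L/d}\,/\log L.\tag{6}
$$

*Proof.* Put $R=\Delta^{-1}H$ and $w_a=R^a\Delta^{s-1/2}\mathbf 1_U$, so that $E^ab=d^{-a/2}\Delta^{1/2}w_a$. Define $w_a^{(i)}$ in the same way from $H^{(i)}$, $\Delta^{(i)}$ and $U\setminus\{i\}$, and give it $i$-th coordinate zero. Let

$$
\ell_a=\max_i\|w_a-w_a^{(i)}\|.
$$

Looking at coordinate $i$ shows that $\|w_a\|_\infty\le\ell_a$. Hence $\|w_a^{(i)}\|_\infty\le2\ell_a$. On $\Omega$, we also have $\ell_0\le C$ and $\|w_a^{(i)}\|\le C^{a+1}\sqrt n$.

Write

$$
w_{a+1}-w_{a+1}^{(i)}=R(w_a-w_a^{(i)})+\big(Rw_a^{(i)}-w_{a+1}^{(i)}\big).
$$

The last vector has $i$-th coordinate $(Hw_a^{(i)})_i/\delta_i$. For $j\ne i$, its $j$-th coordinate is $-(A_{ij}/d_j)(w_{a+1}^{(i)})_j$. Therefore

$$
\ell_{a+1}\le C\ell_a+C\max_i|(Hw_a^{(i)})_i|+Cd^{-1/2}\ell_{a+1}.
$$

Absorb the last term on the left. Apply Lemma A.4 conditionally on $w_a^{(i)}$, with a union bound over $i$, $a<K$, $b$ and $\theta\in\{e,L^{1/4},e^{\sqrt L}\}$. W.h.p.,

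$$
\ell_{a+1}\le C^{a+1}\theta\sqrt L+C\Big(1+\frac{\sqrt L}{\log\theta}\Big)\ell_a .
$$

The choice $\theta=e^{\sqrt L}$ gives $\ell_a\le C^{a+1}\sqrt L\,e^{\sqrt L}$, which proves (5). The choice $\theta=e$ gives $\ell_1\le C\sqrt L$. Using $\theta=L^{1/4}$ at all later steps gives, by induction, $\ell_a\le C\sqrt L\,(C\sqrt L/\log L)^{a-1}$. This proves (4).

For (6) we must bound $(H(w_0-\mathbf 1_U))_i$. The vector $w_0-\mathbf 1_U$ differs from $w'=w_0^{(i)}-\mathbf 1_{U\setminus\{i\}}$ by $O(1)$ in coordinate $i$, and by a vector of norm $O(d^{-1/2})$ elsewhere. This difference contributes $O(d^{-1/2})$. By (2), $\|w'\|\le C\sqrt{n/d}$, and clearly $\|w'\|_\infty\le C$. Lemma A.4 with $\theta=L^{1/4}$ gives $|(Hw')_i|\le C\sqrt L/\log L$. ∎

**Lemma B.4 (Signal law).** *Let $z_k=\lambda^{-k}\widehat A^ky$ for $k\ge1$, and let $z_*=\Delta^{-1/2}Ay/(\gamma d)$. W.h.p.,*

$$
\sup_{k\ge1}\|z_k-z_*\|_\infty\le C/\log L,\qquad\|z_*\|_\infty\le C,\qquad\|u\|_\infty\le C/\sqrt n .
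$$

*Proof.* Set $z_0=y-\phi\phi^\top y$. By (2), $z_0$ is $y$ plus an $O(\rho)$ multiple of $\Delta^{1/2}\mathbf 1$. For all $k\ge0$ we have $z_k=\lambda^{-k}P^kz_0$ and $z_k\perp\phi$. For $k\ge1$ we also have $z_k=(u^\top y)u+\lambda^{-k}B^ky$. Thus $\|z_k-y\|\le C\rho\sqrt n$ for all $k\ge0$.

It follows from (2) that $\lambda^{-1}\Xi z_k=\Delta^{-1/2}(\alpha_ky+\beta_k\mathbf 1)$, where

$$
\alpha_k=\frac{\gamma\,y^\top\Delta^{-1/2}z_k}{\lambda n}=1+O(\rho),\qquad\beta_k=\frac{(\Delta^{-1/2}\mathbf 1-\Delta^{1/2}\mathbf 1)^\top z_k}{\lambda n}=O(\rho).
$$

The identity $P^k=E^k+\sum_{a<k}E^a\Xi P^{k-1-a}$ now yields

$$
z_k=\lambda^{-k}E^kz_0+\sum_{a=0}^{k-1}\lambda^{-a}E^a\Delta^{-1/2}(\alpha_{k-1-a}\,y+\beta_{k-1-a}\mathbf 1).
$$

There is exactly one term for each power $0,\dots,k$ of $E$. Let $1\le k\le K$, and recall that $\sqrt{L/d}\le C\lambda$. In the $\ell_\infty$ norm:

- The term of power zero is $\Delta^{-1/2}y+O(\rho)$.
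- The term of power one is $\rho\,\Delta^{-1/2}Hy+O(1/\log L)$, by (4) and (6).
- The remaining terms total $O(1/\log L)$, by (4).

The two main terms sum to $z_*$, because $Ay=\gamma dy+\sqrt d\,Hy$. They are bounded on $\Omega$. For $k>K$, (3) gives $\|z_k-z_K\|\le2/n$. Finally, $z_k\to(u^\top y)u$ as $k\to\infty$, and $u^\top y\ge\sqrt n/2$. This bounds $\|u\|_\infty$. ∎

### B.3 The propagated noise

For the rest of Appendix B, assume also $p\le1-\epsilon$. Then $\epsilon\le\kappa\le1$. Put

$$
Y=H/\sqrt\kappa,\qquad\mathcal Y=\Delta^{-1/2}Y\Delta^{-1/2}=\sqrt{d/\kappa}\,E .
$$

Let $V_{ij}=\mathcal Y_{ij}^2$ for $i\ne j$, let $V_{ii}=0$, and set $r=V\mathbf 1-\mathbf 1$. We call the model *dense* if $d>n^{1/100}$ and *sparse* otherwise. When a node $i$ is fixed, $J$ denotes its set of neighbors.

**Lemma B.5.** *W.h.p., $\|r\|_\infty\le C/\sqrt L$ and $\|r\|\le C\sqrt n/L$.*

*Proof.* **Dense case.** Use the identity

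$$
(A_{ij}-\bar A_{ij})^2=\bar A_{ij}(1-\bar A_{ij})+(1-2\bar A_{ij})(A_{ij}-\bar A_{ij}).
$$

On $\Omega$, it gives $\sum_{j\ne i}Y_{ij}^2=1+O(\sqrt{L/d})$. By (1), every $\delta_j$ is also $1+O(\sqrt{L/d})$. Both claims follow.

**Sparse case.** Here $p\le2n^{-0.99}$ and $\kappa=1-O(p)$. On $\Omega$,

$$
r_i=\frac{(A\chi)_i}{d_i}+O(p),\qquad\chi_j:=\delta_j^{-1}-1=(1-\delta_j)+\frac{(1-\delta_j)^2}{\delta_j}.
$$

By (1), (2) and Lemma B.1, we have $\|\chi\|\le C\sqrt{n/d}$ and

$$
|\mathbf 1^\top\chi|+|y^\top\chi|\le C\sqrt{nL/d}+Cn/d\le Cn/d.
$$

Since $A=\sqrt dH+\bar A$, this gives $\|A\chi\|\le C\sqrt n$, and hence the bound on $\|r\|$.

For $\|r\|_\infty$, it suffices to prove $\sum_{j\in J}|d_j-d|\le Cd^{3/2}$ for each $i$. Condition on $J$, with $|J|\le Cd$. The conditional means of these degrees are $d+O(1)$. For any fixed signs, the signed sum of the centered degrees is a sum of independent terms bounded by $2$, with total variance $O(d^2)$. By Theorem A.2, it exceeds $C'd^{3/2}$ with probability at most $2e^{-cC'd}$, for any $C'\ge1$. Take $C'$ large, and use a union bound over the $2^{|J|}$ sign patterns and over $i$. ∎

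For a formal power series $f=\sum_af_at^a$, define the submultiplicative seminorm

$$
|f|_N=\sum_{a=0}^N2^{-a}|f_a|.
$$

Fix a node $i$. Put $h=(Y_{ji})_{j\ne i}$, $\Pi=\operatorname{diag}(A_{ij})_{j\ne i}$ and $Y^{(i)}=H^{(i)}/\sqrt\kappa$. Consider the symmetric matrices of formal series

$$
G=(\Delta-tY)^{-1},\qquad M=M^{(i)}=(\Delta^{(i)}-tY^{(i)})^{-1},\qquad\widetilde M=(\Delta^{(i)}+\Pi/d-tY^{(i)})^{-1}.
$$

We set $M=0$ if $\Delta^{(i)}$ is singular, which does not happen on $\Omega$. The matrix $M$ is independent of $h$, while $\widetilde M$ inverts a minor of $\Delta-tY$. They are related by

$$
\widetilde M=M-M\Pi\widetilde M/d.\tag{7}
$$

On $\Omega$, the coefficient of $t^a$ in each of $G,M,\widetilde M$ has operator norm at most $C^{a+1}$. The sum of these norms over $a\le4K$ is $n^{o(1)}$. We call this the *crude bound*.

**Lemma B.6.** *Fix $i$, $N\le4K$ and a constant $C_1$. There is a constant $C_2=C_2(C_1,\epsilon)$ such that, outside an event of probability $O(n^{-3})$, the event $\Omega$ and the bound $\max_{j,l}|M_{jl}|_N\le C_1$ together imply*

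$$
\max_j|\widetilde M_{jj}-M_{jj}|_N+\max_j|(\widetilde Mh)_j|_N^2+\Big|h^\top\widetilde Mh-\sum_jh_j^2M_{jj}\Big|_N\le\frac{C_2}L .
$$

*Proof.* Condition on the edges not incident to $i$. This fixes $M$, which we may assume satisfies the entry bound and the crude bound. Constants in this proof may depend on $C_1$. Note that $\|h\|\le C$ on $\Omega$.

**Dense case.** By (7) and the crude bound, replacing $\widetilde M$ by $M$ costs $n^{o(1)}/d$. Let $F$ be one of the first $N+1$ coefficient matrices of $M$. By Lemma A.4, with probability $1-O(n^{-4})$, all the sums $\sum_lF_{jl}h_l$ and $\sum_{l<j}F_{jl}h_l$ have absolute value at most $\vartheta=n^{-1/300}$.

The off-diagonal part of $h^\top Fh$ is $2\sum_jh_j\sum_{l<j}F_{jl}h_l$. Truncating the inner sums at $\pm\vartheta$ gives a martingale with increments $O(\vartheta)$ and conditional variance $O(\vartheta^2)$. By Theorem A.2, it is $O(L\vartheta)$ with probability $1-O(n^{-4})$. Summing over the coefficients proves the claim.

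**Sparse case.** We have $\|h-\mathbf 1_J/\sqrt{\kappa d}\|\le C\sqrt{d/n}$. By the crude bound, replacing $h$ by $\mathbf 1_J/\sqrt{\kappa d}$ costs $O(n^{-0.4})$.

Call a pair $j\ne l$ *heavy* if $|M_{jl}|_N>n^{-1/10}$. Minkowski's inequality and the crude bound give $\sum_l|M_{jl}|_N^2\le n^{o(1)}$. So each $j$ has at most $n^{1/5+o(1)}$ heavy partners. The probability that some $j$ has ten heavy partners in $J$, or that $J$ contains ten disjoint heavy pairs, is at most

$$
n\big(n^{1/5+o(1)}p\big)^{10}+\big(n^{6/5+o(1)}p^2\big)^{10}\le n^{-3}.
$$

Otherwise $J$ contains only $O(1)$ heavy pairs. On $\Omega$ we also have $|J|^2n^{-1/10}\le1$. Therefore

$$
\max_j\sum_{l\in J}|M_{jl}|_N\le C,\qquad\sum_{j,l\in J,\ j\ne l}|M_{jl}|_N\le C.\tag{8}
$$

By (7), the number $x=\max_j\sum_{l\in J}|\widetilde M_{jl}|_N$ satisfies $x\le C+Cx/d$. Hence $x\le C$, and the second quantity in the lemma is $O(1/d)$. Using (7) again gives

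$$
|\widetilde M_{jj}-M_{jj}|_N\le C/d,\qquad|\mathbf 1_J^\top(\widetilde M-M)\mathbf 1_J|_N\le C|J|/d\le C.
$$

Together with (8), these bound the first and third quantities by $C/d$. ∎

**Lemma B.7 (Catalan moments at every node).** *W.h.p., $(\mathcal Y^{2k})_{ii}=(1+o(1))\mathrm{Cat}_k$ for all $i$ and all $1\le k\le K$.*

*Proof.* Let

$$
f_i=\delta_iG_{ii}=\sum_a(\mathcal Y^a)_{ii}t^a,\qquad\mathcal C=\sum_a\mathrm{Cat}_at^{2a}.
$$

The Catalan recurrence says that $\mathcal C^{-1}=1-t^2\mathcal C$. The numbers $c_a=4^{-a}\mathrm{Cat}_a\asymp(a+1)^{-3/2}$ sum to $2$. Thus

$$
|\mathcal C|_N\le2-c/\sqrt K\qquad(N\le4K).\tag{9}
$$

Work on $\Omega$ and the event of Lemma B.5. We prove by induction on even $N\le4K$ that

$$
|f_i-\mathcal C|_N\le C_0/\sqrt L,\qquad|M_{jj}^{(i)}-G_{jj}|_N\le1\qquad\text{for all }i\ne j.\tag{10}
$$

The constant $C_0$ is chosen last. For large $n$, no other constant depends on it. Each step discards events of total probability $O(n^{-2})$. The case $N=0$ is immediate, so assume (10) at $N-2$.

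**A priori bound.** The hypothesis gives $|G_{jj}|_{N-2}+|M_{jj}|_{N-2}\le C$. Let $\mathcal Y'=(\Delta^{(i)})^{-1/2}Y^{(i)}(\Delta^{(i)})^{-1/2}$, which has bounded norm. For $a\in\{2b,2b+1,2b+2\}$,

$$
|(\mathcal Y'^a)_{jl}|\le C\|\mathcal Y'^be_j\|\,\|\mathcal Y'^be_l\|\le C\big((\mathcal Y'^{2b})_{jj}+(\mathcal Y'^{2b})_{ll}\big).
$$

Summing over $2b\le N-2$ gives

$$
|M_{jl}|_N\le C\big(|M_{jj}|_{N-2}+|M_{ll}|_{N-2}\big)\le C_1.
$$

So Lemma B.6 applies to every $i$.

**The approximate Catalan equation.** The Schur complement identities are

$$
G_{ii}^{-1}=\delta_i-tY_{ii}-t^2h^\top\widetilde Mh,\qquad G_{jj}=\widetilde M_{jj}+t^2G_{ii}(\widetilde Mh)_j^2 .
$$

The second identity, Lemma B.6 and $|G_{ii}|_{N-2}\le C$ give

$$
|M_{jj}^{(i)}-G_{jj}|_N\le C/L.\tag{11}
$$

This proves the second half of (10). With Lemma B.6, it also shows that $h^\top\widetilde Mh/\delta_i=\sum_jV_{ij}f_j+\varepsilon_i$, where $|\varepsilon_i|_N\le C/L$. Since $f_i-\mathcal C=f_i\mathcal C(\mathcal C^{-1}-f_i^{-1})$, the first identity becomes

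$$
f_i-\mathcal C=t^2f_i\mathcal C\Big(\sum_jV_{ij}(f_j-\mathcal C)+r_i\mathcal C+\varepsilon_i\Big)+\frac{tY_{ii}f_i\mathcal C}{\delta_i}.
$$

The last term has seminorm at most $n^{-1/2+o(1)}$, by the crude bound.

Put $F_j=|f_j-\mathcal C|_N$ and $F_j'=|f_j-\mathcal C|_{N-2}$, so that $F_j'\le\min\{F_j,C_0/\sqrt L\}$. By (9) and $K=o(L)$, we have $\frac14|f_i|_{N-2}|\mathcal C|_{N-2}\le1-c/\sqrt K$. Hence

$$
F_i\le(1-c/\sqrt K)(VF')_i+2|r_i|+C/L.\tag{12}
$$

**Average error.** The matrix $V$ is symmetric and nonnegative, so $\|V\|\le1+\|r\|_\infty=1+o(K^{-1/2})$. Taking Euclidean norms in (12) and using Lemma B.5 gives

$$
\|F\|\le C\sqrt{nK}/L.\tag{13}
$$

**Worst-node error.** The set

$$
\mathcal B_i=\big\{j\ne i:\ |\delta_j^{(i)}M_{jj}^{(i)}-\mathcal C|_N>L^{-1/2}\big\}
$$

is independent of row $i$ of $A$. By (11), its members have $F_j\ge\frac12L^{-1/2}$, and all other $j\ne i$ have $F_j\le2L^{-1/2}$. By (13), $|\mathcal B_i|\le Cn/\log L$.

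Fix $s>0$. The probability that $\mathcal B_i$ is this small and contains at least $sd$ neighbors of $i$ is at most $(C/(s\log L))^{sd}\le n^{-3}$. Outside this event,

$$
\sum_{j\in\mathcal B_i}V_{ij}\le C\big(sd+p^2|\mathcal B_i|\big)/d\le\tfrac12,
$$

provided $s$ is a small constant. Therefore $(VF')_i\le(C_0/2+4)/\sqrt L$. Now (12) gives $F_i\le(C_0/2+C)/\sqrt L$. Choosing $C_0\ge2C$ completes the induction.

**Individual coefficients.** Let $x_a=4^{-a}(\mathcal Y^{2a})_{ii}$. We have proved

$$
\sum_{a\le2K}|x_a-c_a|\le C_0/\sqrt L .
$$

For $k\le L^{1/4}$, this already gives $x_k/c_k=1+O(L^{-1/8})$.

For larger $k\le K$, put $s=(K/L)^{1/4}=o(1)$ and $\ell=\lfloor sk\rfloor\ge1$. The intervals $[k-\ell,k)$, $(k,k+\ell]$ and $(k+2\ell,k+3\ell]$ contain integers $a_1,a_2,a_3$, respectively, with

$$
|x_{a_j}-c_{a_j}|\le\frac{C_0}{\ell\sqrt L}\le Csc_k .
$$

Since $c_{a+1}/c_a=1-O(1/a)$, all three values $x_{a_j}$ are $(1+O(s))c_k$. By the spectral theorem, $(x_a)$ is a mixture of nonnegative geometric sequences, so it is convex. Consequently

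$$
x_{a_2}-|x_{a_3}-x_{a_2}|\le x_k\le\max\{x_{a_1},x_{a_2}\}.
$$

Thus $x_k=(1+O(s))c_k$. ∎

**Lemma B.8 (Variance law).** *Let $v_k=\mathrm{Cat}_k(\kappa/d)^k$. W.h.p., for all $i$ and all $1\le k\le K$,*

$$
\|B^ke_i\|^2=(1+o(1))v_k,\qquad\|B\|^{2k}\le n^{o(1)}v_k .
$$

*Proof.* The second claim follows from Lemma B.2 and $v_k\ge n^{-o(1)}d^{-k}$. Lemma B.7 says that $\|E^ke_i\|^2=(1+o(1))v_k$. It remains to compare $B^ke_i$ with $E^ke_i$.

Let $\Theta$ be the orthogonal projector onto the span of $\Delta^{-1/2}\mathbf 1_S$ and $\Delta^{-1/2}\mathbf 1_T$. These vectors are orthogonal and have norms of order $\sqrt n$. By (5),

$$
\|\Theta E^ae_i\|\le n^{-1/2+o(1)}d^{-a/2}\qquad(0\le a\le K).
$$

Apply $Q$ to the identity $P^k=E^k+\sum_{a<k}P^{k-1-a}\Xi E^a$, and use $\Xi=\Xi\Theta$. This gives

$$
B^ke_i=QE^ke_i+\sum_{a<k}B^{k-1-a}(Q\Xi)\,\Theta E^ae_i .
$$

Since $\|Q\Xi\|=\|B-QE\|\le C/\sqrt d$, the sum has norm at most $n^{-1/2+o(1)}d^{-k/2}=o(\sqrt{v_k})$.

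By (2) and Lemma B.2, both $\phi$ and $u$ lie within $C\rho$ of the range of $\Theta$. Hence

$$
\|(\mathrm{Id}-Q)E^ke_i\|\le C\rho\|E^ke_i\|+2\|\Theta E^ke_i\|=o(\sqrt{v_k}).
$$

Thus $\|B^ke_i-E^ke_i\|=o(\sqrt{v_k})$. ∎

### B.4 The score of one node

Let $\xi$ be standard normal and independent of the graph. For $\alpha\in\mathbb R$ and $\beta\ge0$, not both zero, put

$$
Z=\alpha y_i(Ay)_i+\beta\sqrt{d_i}\,\xi,\qquad\omega=|\alpha|\gamma d+\beta\sqrt{dL}.
$$

**Lemma B.9.** *There are constants $\eta,c>0$ such that, for all $\tau\ge0$:*

*(a) If $I(\tau)\ge(1+\epsilon)L$ and $(\alpha,\beta)=(1,\tau)$, then $\mathbb P(Z\le\eta\omega)\le n^{-1-c}$.*

*(b) If $I(\tau)\le(1-\epsilon)L$ and $\beta\ge\tau|\alpha|$, then $\mathbb P(Z\le-\eta\omega)\ge n^{-1+c}$.*

*Proof.* First suppose $\alpha<0$, which occurs only in (b). By Chebyshev's inequality, with probability at least $1/2$ we have both $y_i(Ay)_i\ge\gamma d/2$ and $d_i\ge d/4$. Independently, $\xi\le-\sqrt L$ with probability $n^{-1/2-o(1)}$. Together these events give $Z\le-\omega/2$.

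Now let $\alpha\ge0$, and rescale so that $\alpha^2+\beta^2=1$. Define the convex function

$$
\Lambda(t)=\frac n2\log\big(1-p+pe^{-\alpha t+\beta^2t^2/2}\big)+\frac n2\log\big(1-q+qe^{\alpha t+\beta^2t^2/2}\big).
$$

Then $\Lambda(0)=0$, $\Lambda'(0)=-\alpha\gamma d$ and $\inf_{t\ge0}\Lambda=-I(\beta/\alpha)$, where $I(\infty)=0$.

The function $\log\mathbb Ee^{-tZ}$ is obtained by replacing the first factor $n/2$ by $n/2-1$. On any fixed bounded interval, this changes $\Lambda$ and its first two derivatives by $O(1)$.

On such an interval we also have $\Lambda''\asymp d$. Indeed, the second derivative of each logarithm has the form

$$
\pi\beta^2+\pi(1-\pi)(\beta^2t\mp\alpha)^2,\tag{14}
$$

where $\pi$ is the tilted edge probability. Here $\pi\asymp p$ or $\pi\asymp q$, respectively, and $1-\pi\asymp1$. Moreover, $\beta^2+(\beta^2t\mp\alpha)^2\asymp1$.

**Reduction to a bounded interval.** We claim that, for a large constant $t_0\ge1$,

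$$
\Lambda'(t_0)\le0\quad\Longrightarrow\quad\Lambda(t_0)\le-(1+\epsilon/2)L.\tag{15}
$$

The premise forces $\beta^2t_0\le\alpha$, and hence $\alpha\ge1/2$. It also makes $\Lambda$ nonincreasing on $[0,t_0]$. From $\Lambda(t_0)\le0$ we get $(1-p)(1-q+qe^{\alpha t_0})\le1$. Thus $q\le Cpe^{-\alpha t_0}$, with $C$ independent of $t_0$. Using $\log(1+x)\le x$,

$$
\Lambda(t_0)\le\Lambda(t_0/2)\le-d+Cd\,e^{-3\alpha t_0/8}.
$$

Since $d\ge(1+\epsilon)L$, this proves (15). From now on we work on $[0,t_0+1]$.

**Upper bound.** Under (a), convexity and (15) give a first point $t_1\le t_0$ with $\Lambda(t_1)=-(1+\epsilon/2)L$. There $\Lambda'(t_1)\le0$. Taylor expansion at $t_1$ gives $0\ge\Lambda(t_1)+cdt_1^2$, so $dt_1^2\le CL$. Expansion at zero then gives $\alpha\gamma dt_1\le CL$. Hence $t_1\omega\le CL$, and

$$
\mathbb P(Z\le\eta\omega)\le C\exp\big(-(1+\epsilon/2)L+C\eta L\big).
$$

This proves (a) for small $\eta$.

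**Lower bound.** Under (b), monotonicity of $I$ gives $\Lambda\ge-(1-\epsilon)L$ on $[0,\infty)$. By (15), there is $t_*\in[0,t_0)$ with $\Lambda'(t_*)=0$. As above, $dt_*^2\le CL$. Also $\alpha\gamma d=\int_0^{t_*}\Lambda''\le C\sqrt{dL}$, so $\omega\le C\sqrt{dL}$.

Tilt the law of $Z$ by $e^{-tZ}$, where $t=t_*+s\sqrt{L/d}$ and $s\in(0,1)$ is a constant. Under the tilted law, $-Z$ has mean $\bar z\asymp s\sqrt{dL}$ and variance $O(d)$. It therefore lies in $[\bar z/2,2\bar z]$ with tilted probability at least $1/2$. Undoing the tilt gives

$$
\mathbb P(Z\le-\bar z/2)\ge c\,e^{\Lambda(t)-2t\bar z}\ge c\exp\big(-(1-\epsilon)L-CsL\big).
$$

Choose $s$ small, and then choose $\eta$ so that $\eta\omega\le\bar z/2$. ∎

## Appendix C. Proofs of Main Theorems

After rotating and scaling the feature space, $X=\zeta ye_1^\top+W$, where $W$ has independent standard normal entries. Let $x=\zeta y+g$ be the first column. Exact recovery means $\operatorname{sign}(\widehat A^kx)=y$, and

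$$
\frac{\widehat A^kx}{\zeta\lambda^k}=z_k+\frac{u^\top g}\zeta\,u+\frac{B^kg}{\zeta\lambda^k}.\tag{16}
$$

We may assume $n\zeta^2\ge1$, since the probability bounds are otherwise vacuous. On the graph events of Appendix B, we use two facts about (16).

- For any constant $\eta_1>0$, we have $|u^\top g|\le\eta_1\zeta\sqrt n$ except with probability $2e^{-\eta_1^2n\zeta^2/2}$. By Lemma B.4, the second term is then at most $C\eta_1$ in $\ell_\infty$.
- W.h.p., $\|g\|\le2\sqrt n$. By (3), the third term then has norm at most $2n^{-1/2}$ for all $k\ge K$.

### C.1 Proof of Theorem 4.3

Put $\mathcal J=n(\sqrt p-\sqrt q)^2/2\ge(1+\epsilon/2)L$. We have $d\ge\mathcal J$ and $\mathcal J\le\Gamma\le2\mathcal J$. So Lemmas B.1–B.4 apply with $\epsilon/2$ in place of $\epsilon$.

For $t\ge0$, Chernoff's bound gives

$$
\mathbb P\big(y_i(Ay)_i\le\eta\gamma d\big)\le\exp\Big(1+t\eta\gamma d-d+\frac n2(pe^{-t}+qe^t)\Big).
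$$

Take $t=\min\{t_0,\frac12\log(p/q)\}$ for a constant $t_0$, and note that $\frac12\log(p/q)=\operatorname{artanh}\gamma$.

If $t<t_0$, then $t\le C(t_0)\gamma$, and the exponent is at most $1-(1-2C(t_0)\eta)\mathcal J$. If $t=t_0$, the exponent is at most $1-(1-t_0\eta-2e^{-t_0})d$. Choosing $t_0$ large and then $\eta$ small makes the probability at most $n^{-1-c}$ in both cases.

By a union bound and Lemma B.4, there is a constant $\eta_0>0$ such that, w.h.p., $y_i(z_k)_i\ge\eta_0$ for all $i$ and all $k\ge1$.

Choose $\eta_1$ so that the second term of (16) is at most $\eta_0/3$. Gaussian tails give, w.h.p., $\|B^kg\|_\infty\le3\sqrt L\,\|B\|^k$ for all $k\le K$. For these $k$, the third term of (16) is at most $3\sqrt L(C\rho)^k/\zeta$. This is at most $\eta_0/3$ when the constant in the hypothesis on $\zeta$ is large enough. For $k>K$, the third term is $o(1)$. Thus (16) has the signs of $y$ at every admissible depth. ∎

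### C.2 Proof of Theorem 4.5

Define the signed score of node $i$ in direction $w\in\mathbb R^m$ by

$$
\mathcal S_{k,i}(w)=\frac{\gamma\sqrt{dd_i}}{\zeta\lambda^k}\,y_i(\widehat A^kXw)_i .
$$

For $k\le K$, put $\xi_i=y_iW^\top B^ke_i/\|B^ke_i\|$ on the graph events of Appendix B. Off those events, let $\xi_i$ be row $i$ of $W$. Given any graph, $\xi_i$ is standard Gaussian in $\mathbb R^m$. So each $\xi_i$ is independent of the graph.

For $(\alpha,b)\in\mathbb R\times\mathbb R^m$, define

$$
Z_i(\alpha,b)=\alpha y_i(Ay)_i+\sqrt{d_i}\,b^\top\xi_i,\qquad\omega(\alpha,b)=|\alpha|\gamma d+\|b\|\sqrt{dL}.
$$

Lemma B.9 applies to $Z_i(\alpha,b)$ with $\beta=\|b\|$. By (3) and Lemma B.8,

$$
\frac{\gamma\sqrt d\,\|B^ke_i\|}{\zeta\lambda^k}=(1+o(1))\tau_k.\tag{17}
$$

Part (a) involves only the first column, so there we take $m=1$. In both parts, w.h.p., $\|\xi_i\|\le C\sqrt L$ for all $i$ and all $k\le K$. Since $\|z_*\|_\infty\le C$, it follows that

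$$
|Z_i(\alpha,b)|\le C\omega(\alpha,b)\qquad\text{for all }i,\alpha,b.\tag{18}
$$

**Part (a).** For $k\le K$, equations (16) and (17) and Lemma B.4 give

$$
|\mathcal S_{k,i}(1)-Z_i(1,\tau_k)|\le(C\eta_1+o(1))\,\omega(1,\tau_k).
$$

By Lemma B.9(a) and a union bound, w.h.p. $Z_i(1,\tau_k)>\eta\,\omega(1,\tau_k)$ for all $i$ and all admissible $k\le K$. For small $\eta_1$, all these scores are positive.

For $k>K$, the same approximation holds with $0$ in place of $\tau_k$. If some such $k$ is admissible, then $I(0)\ge I(\tau_k)\ge(1+\epsilon)L$. A single application of Lemma B.9(a) with $\tau=0$ therefore covers all of them.

**Part (b): one direction.** Fix $k\le K$ with $I(\tau_k)\le(1-\epsilon)L$, and consider the cone

$$
\mathcal K=\{(\alpha,b):\|b\|\ge\tau_k|\alpha|\}.
$$

Fix a class $U$ and a point of $\mathcal K$ with $\omega(\alpha,b)=1$. Then $b\ne0$. The conditional probability

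$$
\pi_i=\mathbb P\big(Z_i(\alpha,b)\le-\eta\mid A\big)
$$

depends only on row $i$ of $A$. Lemma B.9(b) gives $\sum_{i\in U}\mathbb E\pi_i\ge n^c/2$. Since $\operatorname{Var}\pi_i\le\mathbb E\pi_i$, Lemma A.5(ii) and Chebyshev's inequality show that $\sum_{i\in U}\pi_i\ge n^c/4$ w.h.p.

Given the graph, the Gaussian variables $b^\top\xi_i/\|b\|$ have a correlation matrix of norm at most $\|B\|^{2k}/\min_i\|B^ke_i\|^2$. By Lemma B.8 this is $n^{o(1)}$. Lemma A.5(i) and Chebyshev's inequality now show that some $i\in U$ has $Z_i(\alpha,b)\le-\eta$, except with conditional probability $n^{-c+o(1)}$.

**Part (b): all directions.** The function $\omega$ is a norm on $\mathbb R^{m+1}$. So $\mathcal K\cap\{\omega=1\}$ has a net of any fixed mesh and bounded size. Apply the previous step to a fine net, to both classes, and to all admissible $k\le K$. By (18) and homogeneity, w.h.p.,

$$
\min_{i\in U}Z_i(\alpha,b)\le-\tfrac\eta2\,\omega(\alpha,b)\qquad\text{for all }(\alpha,b)\in\mathcal K,\ U\in\{S,T\}.\tag{19}
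$$

Except with probability $n^{-c}+2me^{-cn\zeta^2}$, we also have $\|W^\top u\|\le\min\{C\sqrt L,\ \eta_1\zeta\sqrt n\}$.

For a unit vector $w$, put $\vartheta=u^\top Ww/(u^\top y)$ and $\alpha=w_1+\vartheta/\zeta$. Then $|\vartheta|\le C\sqrt{L/n}$ and $|\alpha-w_1|\le2\eta_1$. Since $z_k=(u^\top y)u+\lambda^{-k}B^ky$,

$$
\lambda^{-k}\widehat A^kXw=\zeta\alpha z_k+\lambda^{-k}B^k(Ww-\vartheta y).
$$

The term containing $\vartheta y$ is negligible, because $\|Qy\|\le C\rho\sqrt n$ gives

$$
|\vartheta(B^ky)_i|\le|\vartheta|\,\|Qy\|\,\|B^ke_i\|\le C\|B^ke_i\|=o(\sqrt L)\,\|B^ke_i\|.
$$

By Lemma B.4 and (17), uniformly in $i$ and $w$,

$$
\mathcal S_{k,i}(w)=Z_i(\alpha,\tau_kw)+o(1)\,\omega(\alpha,\tau_kw).
$$

The point $(\alpha/(1+2\eta_1),\tau_kw)$ lies in $\mathcal K$. For small $\eta_1$, (18) and (19) therefore give a node $i$ in each class with

$$
\mathcal S_{k,i}(w)\le-\tfrac\eta4\,\omega(\alpha,\tau_kw)<0.\tag{20}
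$$

So, in every direction $w$, some row from $S$ has negative projection and some row from $T$ has positive projection. No affine hyperplane separates the classes.

**Part (b): depths beyond $K$.** The sequence $\tau_k$ decreases, since $\mathrm{Cat}_{k+1}\le4\,\mathrm{Cat}_k$ and $\Gamma>4$. Hence, if some $k>K$ is admissible, so is $K$.

For $w=\pm e_1$ we have $|\alpha|\ge1/2$. So (20) gives a node in each class with $\mathcal S_{K,i}(w)\le-\eta\gamma d/8$. By (3) and (16), $\mathcal S_{k,i}(w)-\mathcal S_{K,i}(w)=o(\gamma d)$ uniformly over $k>K$. These nodes therefore keep negative scores, which excludes every hyperplane normal to $e_1$. ∎

### C.3 Proof of Corollary 4.6

Use the function $\Lambda$ of Lemma B.9 with $\alpha=(1+\tau^2)^{-1/2}$ and $\beta=\tau\alpha$, and let $\tau\to\infty$. Formula (14) gives $\Lambda''=(1+o(1))d$ on $[0,2\alpha]$. Since $\Lambda'(0)=-\alpha\gamma d$, the minimum is attained at $(1+o(1))\alpha\gamma$. Therefore

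$$
I(\tau)=(1+o(1))\frac{\Gamma}{2\tau^2}.
$$

Apply this at $\tau_\pm=(1\pm\epsilon)^{-1}\sqrt{\Gamma/(2L)}$, both of which tend to infinity. We get $I(\tau_\pm)=((1\pm\epsilon)^2+o(1))L$.

By definition, $\tau_k=(\zeta_k^*/\zeta)\sqrt{\Gamma/(2L)}$. Since $I$ is nonincreasing, the two conditions on $\zeta$ imply the conditions in parts (a) and (b) of Theorem 4.5, respectively.

Finally, $\zeta_k^*\le\sqrt{2L}\,(4/\Gamma)^{k/2}<n^{-1/2}$ for $k>K$. So $\zeta\le(1-\epsilon)\zeta_k^*$ forces $k\le K$, where part (b) excludes all hyperplanes. ∎
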